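\documentclass{article}

\usepackage{amsmath, amsfonts, amssymb, amsthm, bm, enumerate}
\usepackage[square, numbers, sort&compress]{natbib}

\newcommand{\dif}{\,\mathrm{d}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\pen}{pen}
\newcommand{\indicator}{\mathbb{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Optimal Variable Selection in Pairwise Accelerated Failure Time Models When Who Infected Whom Is Not Observed}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\sloppy

\begin{abstract}
Pairwise accelerated failure time models relate infectiousness and susceptibility to covariates while accounting for the dependence that transmission creates.
The adaptive LASSO is known to have the oracle property in these models when who infected whom (WIW) is observed, the number of covariates is fixed, and the profile likelihood is assumed to be regular.
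We prove the oracle property when WIW is partly or wholly unobserved, using one epidemic among $n$ individuals on a general contact network.
Regularity of the likelihood is derived from conditions on the model and the design.
The logarithm of the number $p$ of covariates, the number of nonzero effects, and the network degree $D$ may all grow as powers of $n$.
We show that hiding WIW reduces the Fisher information by at most a factor of order $D$ in every direction, and that this factor is sharp.
With an initial estimator computed by convex optimization, the adaptive LASSO has the oracle property once the nonzero effects exceed a constant multiple of $\sqrt{D\log p/n}$, or of $\sqrt{\log p/n}$ if WIW is observed, as $p\to\infty$.
No selection procedure can improve either rate.
\end{abstract}

\section{Introduction}

Studies of households and other contact networks are used to learn which characteristics make a person more infectious or more susceptible.
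Such studies can measure many candidate covariates, but they seldom establish the source of each infection.
A case may have been infected by any of several infectious contacts or from outside the study.
A useful theory of variable selection must allow for this uncertainty, and it should say how much the uncertainty costs.

Pairwise survival analysis provides a likelihood whether or not who infected whom (WIW) is observed.
Kenah \citep{kenah2011,kenah2015} developed parametric and relative-risk models for contact intervals, and Sharker et al.\ \citep{sharker2024} introduced pairwise accelerated failure time (AFT) models with external infection.
Lee, Schnell, Rempala, and Kenah \citep{lee2026} added an adaptive LASSO penalty \citep{zou2006,zhang2007} and proved selection consistency and asymptotic normality.
Their theorem concerns a fixed number of covariates with WIW observed.
It assumes a central limit theorem for the profile score, a positive-definite limit for the profile information, and an initial estimator that converges at the parametric rate.
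They left the case of unobserved WIW open.

The difficulty in that case lies in these assumptions.
Only sums of pair hazards enter the likelihood, so it need not be concave, and its information may degenerate.
The missing-information identity, applied to network epidemics by Asaduzzaman \citep{asad2026}, describes the loss but does not bound the remaining information from below.
High-dimensional results for the adaptive LASSO in linear models \citep{huang2008} and for the LASSO in the Cox model \citep{huang2013} rely on convex loss functions.

In this paper, we prove the oracle property without observing WIW and with many more covariates than individuals.
The main tool is a lower bound on the variance of additive functionals of an epidemic.
It shows that a fraction of order $1/D$ of the information always survives on a network of degree $D$.
We then construct an initial estimator by convex optimization and show that the adaptive LASSO succeeds at the smallest possible order of signal strength.
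This order is larger by exactly a factor of $\sqrt D$ when WIW is hidden.

Section~\ref{sec:data} describes the epidemic and the data.
Section~\ref{sec:methods} defines the likelihood and the estimator.
The theorems are in Section~\ref{sec:asymptotic}, and standard errors and tuning are treated in Section~\ref{sec:tune}.
All proofs are in the Appendix.

\section{Infectious Disease Data}
\label{sec:data}

\subsection{Stochastic S(E)IR Models on Weighted Networks}

Individuals $1,\ldots,n$ are susceptible at time $0$ and are followed until a fixed time $T$.
Individual $i$ is infected at time $t_i$, becomes infectious at $o_i=t_i+\varepsilon_i$, and remains so for a period $\iota_i\in(0,\infty]$.
The index $0$ denotes the external source, with $o_0=0$ and $\iota_0=\infty$.

Each ordered pair has a known \emph{contact weight} $C_{ij}\in[0,1]$, with $C_{jj}=0$ and $C_{0j}=1$.
Its contact interval $\tau_{ij}$ has hazard $C_{ij}h_{ij}(\tau)$.
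All of the variables $\tau_{ij}$, $\varepsilon_i$, and $\iota_i$ are independent, and
\[
t_j=\min\{o_i+\tau_{ij}: i\ge0,\ \tau_{ij}\le\iota_i\}.
\]
Binary weights give the model of \citep{lee2026}.
Weights $1/D$ on a network of degree $D$ give frequency-dependent transmission, in which the total force of infection stays bounded as $D$ grows.
The network may be directed, and it need not split into independent groups.
Let $\cE$ be the set of pairs with $C_{ij}>0$.
It consists of the external pairs $\cE_{\rm ext}$, with $i=0$, and the internal pairs $\cE_{\rm int}$.
We call $i$ a \emph{neighbor} of $j$ if $(i,j)\in\cE_{\rm int}$.

\subsection{Observation}

All infection, onset, and removal times in $[0,T]$ are recorded.
They determine the at-risk indicators
\[
Y_{ij}(t)=\mathcal I_i(t)\,\indicator\{t\le t_j\},
\qquad
\mathcal I_i(t)=\indicator\{o_i<t\le o_i+\iota_i\}.
\]
Let $N_{ij}(t)$ indicate that $i$ has infected $j$ by time $t$.
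Knowledge of WIW is described by a fixed partition of $\cE$ into classes $B$, where the pairs in a class have the same recipient.
We observe $N_B=\sum_{(i,j)\in B}N_{ij}$ for each class.
WIW is \emph{observed} if all classes are singletons and \emph{wholly unobserved} if there is one class per recipient.
Other partitions represent partial observation.
The infection process $N_{\cdot j}=\sum_iN_{ij}$ is always observed.

\section{Methods}
\label{sec:methods}

\subsection{Contact intervals and rate parameters}

Given fixed covariates $\bm x_{ij}\in\mathbb R^p$, the rate $\lambda_{ij}$ equals $\exp(\bm x_{ij}^\top\bm\beta)\lambda_0$ for an internal pair and $\exp(\bm x_{0j}^\top\bm\beta)\mu_0$ for an external pair.
Each of the two types of pair has its own family and its own shape $\gamma$.
The families are the exponential, Weibull, and log-logistic, with hazards
\[
\lambda_{ij},\qquad
\gamma\lambda_{ij}^\gamma\tau^{\gamma-1},\qquad
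\frac{\gamma\lambda_{ij}^\gamma\tau^{\gamma-1}}{1+(\lambda_{ij}\tau)^\gamma}.
\]
For the exponential family we set $\gamma=1$.
The parameter $\bm\theta\in\mathbb R^d$, $d\le p+4$, consists of $\bm\beta$ followed by the nuisance parameters $\log\lambda_0$, $\log\mu_0$, and any free shapes.
Its true value is $\bm\theta_0$.

Let $\bm z_{ij}=(\bm x_{ij}^\top,1)^\top$.
For external pairs, we delete from $\bm z_{0j}$ the coordinates that vanish for all $j$, such as infectiousness covariates.
All three internal families can be written as
\begin{equation}
\tau h_{ij}(\tau)=g_\alpha\{(\bm z_{ij}^\top,\log\tau)\bm\phi\},
\qquad
g_\alpha(y)=\frac{e^y}{1+\alpha e^y},
\label{eq:link}
\end{equation}
where $\bm\phi=(\gamma\bm\beta^\top,\gamma\log\lambda_0+\log\gamma,\gamma)^\top$.
Here $\alpha=1/\gamma$ for the log-logistic family and $\alpha=0$ otherwise.
The external hazard has the same form, with $\mu_0$ and the retained coordinates of $\bm\beta$.

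\subsection{Pairwise AFT likelihood}

The process $N_B$ has intensity
\[
h_B(t;\bm\theta)=\sum_{(i,j)\in B}C_{ij}Y_{ij}(t)\,h_{ij}(t-o_i;\bm\theta),
\]
so the log likelihood is
\[
\ell(\bm\theta)=\sum_B\int_0^T\bigl\{\log h_B(t;\bm\theta)\dif N_B(t)-h_B(t;\bm\theta)\dif t\bigr\}.
\]
Dots denote derivatives in $\bm\theta$.
The score and the observed information are $\bm U=\dot\ell(\bm\theta_0)$ and $\bm H(\bm\theta)=-\ddot\ell(\bm\theta)$.
With $0/0=0$, the Fisher information is
\[
\bm J=\E\widehat{\bm J},
\qquad
\widehat{\bm J}=\sum_B\int_0^T\frac{\dot h_B\dot h_B^\top}{h_B}(t;\bm\theta_0)\dif t .
\]
We write $\bm J_{\rm obs}$ for its value when WIW is observed.

\subsection{Adaptive LASSO Estimation}
\label{sec:alasso}

Let $D\ge1$ be such that every positive weight is at least $1/D$.
Let $L$ be a sequence with $L\ge\log p$ and $L\to\infty$; when $p\to\infty$ we can take $L=\log p$.
Define
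\[
b=\frac1{D\log n},\qquad
\nu_1=\sqrt{nL}\,\log^2n,\qquad
\nu_2=D(L/n)^{1/4}\log n .
\]
The estimator is computed as follows.

\begin{enumerate}[(1)]
\item \textbf{Find isolated exposures.}
For $(i,j)\in\cE$, let $R_{ij}(t)$ indicate that $t\le T/2$, $Y_{ij}(t)=1$, $b<t-o_i\le2b$, and no neighbor of $j$ other than $i$ is infectious at $t$.
Put $\bm q_{ij}(t)=(\bm z_{ij}^\top,\log(t-o_i))^\top$.

\item \textbf{Fit a pilot.}
Let $\Phi_\alpha$ be an antiderivative of $g_\alpha$.
Summing first over $\cE_{\rm ext}$ and then, in a second fit, over $\cE_{\rm int}$, minimize the convex function
\begin{equation}
\sum_{(i,j)}\int R_{ij}\Bigl[\frac{C_{ij}\Phi_\alpha(\bm q_{ij}^\top\bm\phi)}{t-o_i}\dif t
-\bm q_{ij}^\top\bm\phi\,\{\dif N_{\cdot j}-\widehat e_j(t)\dif t\}\Bigr]+\nu_1\|\bm\phi\|_1 .
\label{eq:pilot}
\end{equation}
The offset $\widehat e_j$ is zero in the first fit and is the fitted external hazard in the second.
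With $K$ as in Section~\ref{sec:asymptotic}, the constraints are $\|\bm\phi\|_1\le4K^2$ and $\gamma\in[1+1/K,K]$, or $\gamma=1$ for the exponential family.
For the log-logistic family, start at $\alpha=1$ and fit $\lceil\log_2n\rceil$ times, replacing $\alpha$ by the reciprocal of the fitted shape each time.
Let $\check{\bm\theta}$ take the external baseline and shape from the external fit and all other coordinates from the internal fit.

\item \textbf{Remove the bias.}
Put $C_B=\sum_{(i,j)\in B}C_{ij}$ and $\bm\Gamma(t;\bm\theta)=\sum_BC_B^{-1}\dot h_B(t;\bm\theta)\dot h_B(t;\bm\theta)^\top$.
Divide $(T/2,T]$ into $n$ equal intervals $(u,u']$.
On each interval and for each $k\le p$, let $\bm a_k(t)$ be the minimizer of least Euclidean norm of
\begin{equation}
\tfrac12\bm a^\top\bm\Gamma(u;\check{\bm\theta})\bm a-\bm e_k^\top\bm a+\nu_2\|\bm a\|_1 ,
\label{eq:dual}
\end{equation}
or zero if there is no minimizer.
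Here $\bm e_k$ is the $k$th unit vector.
With $W_{kB}(t)=\bm a_k(t)^\top\dot h_B(t;\check{\bm\theta})/C_B$, set
\[
\widetilde\beta_k=\check\beta_k+\frac2T\sum_B\int_{T/2}^TW_{kB}(t)\{\dif N_B(t)-h_B(t;\check{\bm\theta})\dif t\}.
\]

\item \textbf{Apply the adaptive LASSO.}
Over $\mathcal N=\{\bm\theta:\|\bm\theta-\check{\bm\theta}\|_1\le n^{-1/4}\}$, maximize
\begin{equation}
\ell(\bm\theta)-\pen(\bm\theta),
\qquad
\pen(\bm\theta)=\lambda\sum_{k=1}^pw_k|\beta_k|,
\qquad
w_k=|\widetilde\beta_k|^{-\eta}.
\label{eq:alasso}
\end{equation}
An infinite weight fixes the corresponding coefficient at zero.
\end{enumerate}

The criterion \eqref{eq:alasso} is that of \citep{lee2026}.
The loss in \eqref{eq:pilot} is a matching loss in the sense of \citep{auer1996}.
Step (3) adapts the debiased LASSO \citep{zhangzhang2014,javanmard2014}, and it uses predictable weights as in the online debiasing of Deshpande, Javanmard, and Mehrabi \citep{deshpande2019}.

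We call $\widehat{\bm\theta}\in\mathcal N$ a \emph{stationary point} of \eqref{eq:alasso} if $\pen(\widehat{\bm\theta})<\infty$ and
\begin{equation}
\dot\ell(\widehat{\bm\theta})^\top(\bm\theta-\widehat{\bm\theta})\le\pen(\bm\theta)-\pen(\widehat{\bm\theta})
\quad\text{for all }\bm\theta\in\mathcal N.
\label{eq:stationary}
\end{equation}
Every local maximizer in $\mathcal N$ is a stationary point.

\subsection{Asymptotic properties}
\label{sec:asymptotic}

Let $\mathcal S_0=\{k:\beta_{0,k}\ne0\}$, $s=|\mathcal S_0|\ge1$, and $\beta_{\min}=\min_{k\in\mathcal S_0}|\beta_{0,k}|$.
Let $\cA$ consist of $\mathcal S_0$ and the nuisance coordinates, and let $\bm J_{\cA}$ be the corresponding principal submatrix of $\bm J$.
Limits are taken as $n\to\infty$.
The horizon $T$ and a constant $K\ge2$ are fixed, and everything else may depend on $n$.
The \emph{effective sample size} is
\[
m=\begin{cases}n,&\text{if WIW is observed},\\ n/D,&\text{otherwise}.\end{cases}
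\]
We use the following conditions.

\begin{enumerate}[(C1)]
\item Positive weights lie in $[1/D,1]$, and the row and column sums of $\bm C=(C_{ij})_{i,j\ge1}$ are at most $K$.

\item The quantities $\|\bm x_{ij}\|_\infty$, $\|\bm\beta_0\|_1$, $|\log\lambda_0|$, and $|\log\mu_0|$ are at most $K$.
Free shapes lie in $[1+1/K,K]$.

\item The latent periods have a common distribution with $\Pr(\varepsilon_i\le T/4)\ge1/K$, and $\Pr(\iota_i\ge1/K)\ge1/K$ for all $i$.

\item For each of $\cE'=\cE_{\rm int}$ and $\cE'=\cE_{\rm ext}$, and for all $\bm v$,
\[
\sum_{(i,j)\in\cE'}C_{ij}(\bm z_{ij}^\top\bm v)^2\ge\frac nK\|\bm v\|_2^2-K\sqrt{n\log(np)}\,\|\bm v\|_1^2 .
\]

\item $(D\log n)^As^4L^2/n\to0$, where $A$ is a sufficiently large constant depending only on $K$.
\end{enumerate}

Condition (C4) is a restricted eigenvalue condition, in the form used by Loh and Wainwright \citep{loh2015}, and it involves only baseline data.
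For example, let $\bm x_{ij}=(X_i^\top,X_j^\top)^\top$ with $X_0=0$, where the $X_i$ are independent and centered, with bounded entries and covariance eigenvalues bounded below.
Suppose the total internal weight is of order $n$.
Then both expected Gram matrices have smallest eigenvalue of order $n$, and changing one $X_i$ changes each entry by $O(1)$.
By the bounded differences inequality, (C4) holds for a suitable $K$ with probability tending to one.

For $\bm v\in\mathbb R^d$, let $\bm v_{ij}\in\mathbb R^2$ be the change in the log rate and the shape of pair $(i,j)$ when $\bm v$ is added to $\bm\theta$.
Define the design matrix $\bm G$ by $\bm v^\top\bm G\bm v=\sum_{\cE}C_{ij}\|\bm v_{ij}\|_2^2$.
Below, $c$, $C$, $c_1$, and $C_1$ are positive constants that depend only on $K$ and $T$.

\begin{theorem}
\label{thm:info}
Suppose that (C1)--(C3) hold.
Then, for all $n$, $p$, and $D$ and for every partition,
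\[
c\,\frac mn\,\bm G\preceq\bm J\preceq\bm J_{\rm obs}\preceq C\bm G .
\]
In particular, $\bm J\succeq\{c/(CD)\}\bm J_{\rm obs}$.
\end{theorem}

Theorem~\ref{thm:info} is a finite-sample result.
For households of bounded size, or any binary network of bounded degree, we can take $D=1$.
Hiding WIW then costs at most a constant factor in every direction, whatever the number of covariates.

\begin{theorem}
\label{thm:initial}
Suppose that (C1)--(C5) hold, and put $\delta=C_1\sqrt{L/m}$ with $C_1$ sufficiently large.
Then $\|\check{\bm\theta}-\bm\theta_0\|_1=o_p(n^{-1/4})$ and
\[
\Pr\bigl(\|\widetilde{\bm\beta}-\bm\beta_0\|_\infty\le\delta\bigr)\to1 .
\]
\end{theorem}

Theorem~\ref{thm:initial} supplies the initial estimator that was previously assumed.
Its computation requires $O(np)$ convex programs and no starting value near $\bm\theta_0$.

\begin{theorem}
\label{thm:oracle}
Suppose that:
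\begin{enumerate}[(i)]
\item Conditions (C1)--(C5) hold, and $\delta=C_1\sqrt{L/m}$ with $C_1$ sufficiently large.
\item The weights use the estimator in Step (3), or any other estimator with $\Pr(\|\widetilde{\bm\beta}-\bm\beta_0\|_\infty\le\delta)\to1$.
\item The nonzero coefficients satisfy $\beta_{\min}\ge4\delta$.
\item The tuning parameters $\lambda,\eta>0$ satisfy
\[
\lambda\delta^{-\eta}\ge C_1\sqrt{nL},
\qquad
\lambda(\beta_{\min}-\delta)^{-\eta}=o\bigl(\sqrt{m/s}\bigr).
\]
\end{enumerate}
Then, with probability tending to one, \eqref{eq:alasso} has exactly one stationary point $\widehat{\bm\theta}$ in $\mathcal N$, and
$\operatorname{sign}(\widehat{\bm\beta})=\operatorname{sign}(\bm\beta_0)$.
Moreover,
\begin{equation}
\bigl\|\bm J_{\cA}^{1/2}(\widehat{\bm\theta}_{\cA}-\bm\theta_{0,\cA})-\bm J_{\cA}^{-1/2}\bm U_{\cA}\bigr\|_2\to_p0,
\label{eq:expansion}
\end{equation}
and for every deterministic sequence of unit vectors $\bm u$,
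\[
\bm u^\top\bm J_{\cA}^{1/2}(\widehat{\bm\theta}_{\cA}-\bm\theta_{0,\cA})\to_dN(0,1).
\]
\end{theorem}

Theorem~\ref{thm:oracle} is the oracle property, since $\bm J_{\cA}$ is the information in the model that contains only the active covariates.
Section~\ref{sec:tune} shows that (iv) can always be met under (i) and (iii).
Thus, when $p\to\infty$, effects of order $\sqrt{\log p/m}$ suffice.

To compare with Theorem~2 of \citep{lee2026}, fix $p$, $\bm\beta_0$, and $\eta>1$, and take $D=1$.
The number of pairs ever at risk is then between $n$ and $(K+1)n$.
Their tuning conditions become $\lambda/\sqrt n\to0$ and $\lambda n^{(\eta-1)/2}\to\infty$.
These conditions and a root-$n$ consistent initial estimator imply (ii)--(iv) if $L$ grows slowly enough.
Any root-$n$ consistent local maximizer lies in $\mathcal N$ with probability tending to one.
Under (C1)--(C4), therefore, their estimator with their tuning has the oracle property when WIW is not observed.

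\begin{theorem}
\label{thm:lower}
Suppose that:
\begin{enumerate}[(i)]
\item Conditions (C1)--(C3) hold, every positive internal weight equals $1/D$, the external family is exponential, and the nuisance parameters are known.
\item The covariates are $\bm x_{0j}=\bm0$ and $\bm x_{ij}=X_i$ for $i\ge1$, where $p\ge4$ and the entries $X_{ik}$ are independent uniform signs.
\item WIW is either observed or wholly unobserved.
\end{enumerate}
Let $\Pr_k$ be the joint law of the covariates and the data when $\bm\beta_0=\beta_*\bm e_k$.
If $0<\beta_*^2\le c_1\min(1,\log p/m)$, then every selection procedure $\widehat{\mathcal S}$ satisfies
\[
\frac1p\sum_{k=1}^p{\Pr}_k\bigl(\widehat{\mathcal S}\ne\{k\}\bigr)\ge\frac14 .
\]
In addition, when $\bm\beta_0=\bm0$, the mean of $J_{kk}$ over the covariates is at most $Cm$ for each $k\le p$.
\end{theorem}

Theorem~\ref{thm:lower} shows that the preceding rates are sharp.
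When the total internal weight is of order $n$, this design has $G_{kk}$ of order $n$, and it satisfies (C4) with probability tending to one.
Hence the factor $D$ in Theorem~\ref{thm:info} and the signal strength $\sqrt{\log p/m}$ in Theorem~\ref{thm:oracle} cannot be improved beyond constants.
The theorem also shows that some restriction on the degree is necessary.
On the complete network with $D=n-1$ and WIW wholly unobserved, consistent selection is impossible even for $p=4$ and a small fixed effect.

\subsection{Variance Estimation and Tuning Parameter Selection}
\label{sec:tune}

\subsubsection{Approximate variance}

Lee et al.\ \citep{lee2026} estimate the covariance of the selected and nuisance coordinates by $\widehat{\bm V}=(\bm H+\bm\Lambda)^{-1}\bm H(\bm H+\bm\Lambda)^{-1}$.
Here $\bm H=\bm H(\widehat{\bm\theta})$ is restricted to those coordinates.
The matrix $\bm\Lambda$ is diagonal, with zeros for the nuisance parameters and other entries between $0$ and $\lambda w_k/|\widehat\beta_k|$.
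The proof of Theorem~\ref{thm:oracle} shows that $\bm J_{\cA}^{1/2}\widehat{\bm V}\bm J_{\cA}^{1/2}-\bm I\to_p\bm0$ in operator norm.
Their Wald intervals are therefore asymptotically valid under the conditions of that theorem.

\subsubsection{Tuning parameter selection}

Take $\lambda=C_1\sqrt{nL}\,\delta^\eta$.
If $\eta=\log n$, then (iii) gives $\lambda(\beta_{\min}-\delta)^{-\eta}\le C_1\sqrt{nL}\,3^{-\log n}\to0$, so (iv) holds.
This choice does not depend on $s$ or $\beta_{\min}$.
For a fixed exponent such as $\eta=1.75$, condition (iv) holds if $\beta_{\min}/\delta$ grows faster than $(sLn/m)^{1/(2\eta)}$.

\section{Discussion}

The oracle property of the adaptive LASSO in pairwise AFT models does not require knowledge of WIW or a fixed number of covariates.
The value of knowing WIW depends on the network.
In small households it changes only constants.
On a network of degree $D$, it can be worth as much as a $D$-fold increase in the study population for infectiousness effects.

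Our results have several limitations.
They concern complete cohorts with fixed follow-up and time-independent covariates that all enter the internal rate.
They do not cover contact tracing with delayed entry, or Weibull and log-logistic shapes at or below one.
We do not claim that the growth condition (C5) is optimal, and it permits only a small power of $n$ for $D$.
The tuning rules involve constants that depend on $K$ and $T$, and we have studied neither BIC tuning nor finite-sample performance.

\appendix
\section*{Appendix}

\subsection*{Notation and elementary bounds}

The constants $c$ and $C$ may change from line to line and never depend on $C_1$.
We abbreviate ``with probability tending to one'' to ``w.h.p.'', and $\|\cdot\|_{\max}$ is the largest absolute entry of a matrix.
We write $x\lesssim y$ if $x\le C(D\log n)^{C'}y$, where $C'$ depends only on $K$.
Only finitely many such bounds occur.
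We choose $A$ so large that each quantity shown below to be $\lesssim(s^4L^2/n)^{1/4}$ tends to zero under (C5).
Put $\rho_n=D\sqrt{n\log(np)}$, so that $\rho_n\le D\sqrt{2nL\log n}$ for large $n$.

We use Bernstein's inequality in the following form \citep[Lemma 2.1]{geer1995}.
If a martingale $M$ starts at zero and has jumps bounded by $a$, then
\[
\Pr\{|M(T)|\ge\sqrt{2vx}+2ax,\ \langle M\rangle(T)\le v\}\le2e^{-x}.
\]
Martingales refer to the filtration that reveals $\xi_i=(\varepsilon_i,\iota_i)$ and the infector of $i$ at time $t_i$.
The law of $\xi_i$ is $P_i$, and $\xi_i$ is independent of $t_i$.

Regard a Weibull or log-logistic hazard $h$ as a function of the log rate $r$ and the shape $\gamma$.
Let $|r|\le C$, $1+1/(2K)\le\gamma\le2K$, and $0<\tau\le T$.
Direct differentiation shows that, for partial derivatives in $(r,\gamma)$ of order $k\le3$,
\begin{equation}
c\tau^{\gamma-1}\le h\le C\tau^{\gamma-1},
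\qquad
|\partial^kh|\le Ch\,(1+|\log\tau|)^k .
\label{eq:hazard}
\end{equation}
Hence $h$, these derivatives, and $\|\nabla h\|_2^2/h$ are bounded.
Also $\nabla h$ has uniformly bounded variation in $\tau$, because its $\tau$-derivative is at most $C\tau^{\gamma-2}(1+|\log\tau|)$.
The same conclusions hold for the exponential family, with no logarithms.

Let $h_{\cdot j}(t)\le C$ be the true intensity of $N_{\cdot j}$, and let $\gamma_e$ be the true external shape.
The density of $t_j$ at $u\le T$ is $\E h_{\cdot j}(u)$, and
\begin{equation}
\E h_{\cdot j}(u)\ge cu^{\gamma_e-1},
\qquad
\Pr(t_j\le u)\le Cu^{\gamma_e}.
\label{eq:density}
\end{equation}
The first bound holds because $\Pr(t_j>T)\ge e^{-CT}$.
The second follows from Gronwall's inequality, since $\pi(u)=\max_j\Pr(t_j\le u)$ satisfies $\pi(u)\le Cu^{\gamma_e}+C\int_0^u\pi$.
Deleting individuals preserves (C1)--(C3).
Thus \eqref{eq:density} and Lemmas~\ref{lem:upper} and~\ref{lem:lower} also hold for the epidemic with some individuals deleted.

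\subsection*{Variance inequalities for the epidemic}

The \emph{record} of $i$ at time $u$ is $(t_i,\xi_i)$ if $t_i\le u$ and is empty otherwise.
The first lemma combines Poisson embedding \citep{bremaud1996} with the Clark--Ocone approach to concentration \citep{wu2000,flint2019}.

\begin{lemma}
\label{lem:upper}
Assume (C1)--(C3).
Let $F$ be a bounded function of the records at time $u\le T$ that changes by at most $a_i$ when record $i$ alone is changed.
Then $\Var F\le Cu^{\gamma_e}\|\bm a\|_2^2$, and for $x>0$,
\[
\Pr\{|F-\E F|>C(\|\bm a\|_2\sqrt x+\|\bm a\|_\infty x)\}\le2e^{-x}.
\]
\end{lemma}

\begin{proof}
Take a Poisson process of points $(t,i,y,\xi)$ with intensity $\dif t\dif y\,P_i(\mathrm d\xi)$ for each $i$, where $0<y\le C$.
Infect $i$ at its first point with $y\le h_{\cdot i}(t)$ and give it the mark $\xi$ of that point.
The resulting records have the required law.
The Clark--Ocone formula \citep[Theorem 3.1]{last2011} writes $F-\E F$ as a stochastic integral against the compensated Poisson process.
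The integrand at $(t,i,y,\xi)$ is the expected change in $F$ caused by adding that point, given the points before $t$.

The added point has no effect unless $t\le u$ and $y\le h_{\cdot i}(t)$.
In that case, let $q_k(t')$ be the conditional probability that record $k$ at time $t'$ differs between the two epidemics.
For $k\ne i$, records that still agree separate at a rate equal to the absolute difference of the two intensities of $k$.
This difference is at most $C\sum_jC_{jk}\indicator\{\text{the records of }j\text{ differ}\}$.
Hence
\[
q_k(t')\le\indicator\{k=i\}+C\int_t^{t'}\sum_{j\ge1}q_j(w)C_{jk}\dif w .
\]
Iterating gives $q_k\le Q_{ik}$, where $\bm Q=\exp(CT\bm C)$.
The integrand is therefore at most $(\bm Q\bm a)_i\indicator\{t\le u,\ y\le h_{\cdot i}(t)\}$ in absolute value.

By (C1), $\bm Q$ has bounded row and column sums, so it is bounded on $\ell_2$ and $\ell_\infty$.
The stochastic integral thus has jumps at most $C\|\bm a\|_\infty$.
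Its predictable variation is at most $\sum_i(\bm Q\bm a)_i^2\int_0^uh_{\cdot i}$.
This is at most $C\|\bm a\|_2^2$, and its mean is at most $Cu^{\gamma_e}\|\bm a\|_2^2$ by \eqref{eq:density}.
The variance bound follows, and Bernstein's inequality gives the tail bound.
\end{proof}

Call $F=\sum_jF_j$ a \emph{local sum of size $a$} if $|F_j|\le a$ and $F_j$ depends only on the records of $j$ and its neighbors.
Each record enters at most $KD+1$ terms.
Under (C5), Lemma~\ref{lem:upper} and a union bound show that, for any deterministic family of at most $nd^2$ local sums of size $a$,
\begin{equation}
\max|F-\E F|\le Ca\rho_n\quad\text{w.h.p.}
\label{eq:local}
\end{equation}

The next lemma is the key step.
It says that transmission cannot cancel the fluctuations contributed by individual infections.
For other lower bounds on variances of Poisson functionals, see \citep{schulte2022}.

\begin{lemma}
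\label{lem:lower}
Assume (C1)--(C3).
For bounded measurable functions $f_i$, let $F_i=f_i(t_i,\xi_i)\indicator\{t_i\le T\}$.
Then $\Var\sum_iF_i\ge c\sum_i\E F_i^2$.
\end{lemma}

\begin{proof}
Put $\bar f_i(u)=\int f_i(u,\xi)P_i(\mathrm d\xi)$ and
\[
V(u)=\sum_i\bar f_i(u)h_{\cdot i}(u),
\qquad
\sigma^2(u)=\sum_i\E h_{\cdot i}(u)\int f_i(u,\xi)^2P_i(\mathrm d\xi).
\]
Compensating the jumps gives $F=\sum_iF_i=M(T)+\int_0^TV(u)\dif u$, where $M$ is a martingale with $\E\langle M\rangle(u)=\int_0^u\sigma^2$.
Also $\int_0^T\sigma^2=\sum_i\E F_i^2$.

Changing record $i$ changes $V(u)$ by at most $C\{|\bar f_i(u)|+\sum_kC_{ik}|\bar f_k(u)|\}$.
Lemma~\ref{lem:upper}, (C1), and \eqref{eq:density} therefore give a constant $C_0$ such that
\[
\Var V(u)\le Cu^{\gamma_e}\sum_i\bar f_i(u)^2\le C_0\sigma^2(u).
\]
Set $\kappa=4C_0$, $Z(u)=\int_0^ue^{\kappa t}\dif M(t)$, and $I=\int_0^Te^{\kappa u}\sigma^2(u)\dif u$.
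Since $\E Z(u)^2=\int_0^ue^{2\kappa t}\sigma^2(t)\dif t$, we have
\[
\int_0^Te^{-\kappa u}\E Z(u)^2\dif u\le I/\kappa,
\qquad
\E Z(T)^2\le e^{\kappa T}I .
\]
The martingale property and the Cauchy--Schwarz inequality yield
\[
\Cov\{F,Z(T)\}=I+\int_0^T\Cov\{V(u),Z(u)\}\dif u
\ge I-(C_0I)^{1/2}(I/\kappa)^{1/2}=I/2 .
\]
A second application of Cauchy--Schwarz gives $\Var F\ge e^{-\kappa T}I/4$, and $I\ge\int_0^T\sigma^2$.
\end{proof}

\subsection*{Information inequality}

\subsubsection*{Proof of Theorem~\ref{thm:info}}
\begin{proof}
Fix $\bm v$ and put $f_{ij}(\tau)=\bm v^\top\dot h_{ij}(\tau;\bm\theta_0)$.
Below, $f_{ij}$ is evaluated at $t-o_i$ unless another argument is shown.
By Cauchy--Schwarz and \eqref{eq:hazard},
\begin{equation}
\frac{(\bm v^\top\dot h_B)^2}{h_B}
\le\sum_{(i,j)\in B}C_{ij}Y_{ij}\frac{f_{ij}^2}{h_{ij}}
\le C\sum_{(i,j)\in B}C_{ij}\|\bm v_{ij}\|_2^2 .
\label{eq:cs}
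\end{equation}
This proves $\bm J\preceq\bm J_{\rm obs}\preceq C\bm G$.

\noindent\textit{(i) Aggregation over sources.}
Fix $j$ and $t\le T$.
As in cavity arguments for epidemics \citep{karrer2010}, let $\E'$ and $\Var'$ refer to the epidemic with $j$ deleted.
The two epidemics agree until $t_j$.
Given the deleted epidemic, the probability that $t_j\ge t$ is at least $e^{-CT}$.
Put
\[
F=\sum_{i\ge1}C_{ij}\mathcal I_i(t)f_{ij},
\qquad
S=\sum_{i\ge1}C_{ij}\E'\{\mathcal I_i(t)f_{ij}^2\}.
\]
Since $C_{ij}^2\ge C_{ij}/D$, Lemma~\ref{lem:lower} gives $\Var'F\ge cS/D$.
Also $(\E'F)^2\le KS$, so $f_{0j}^2\le2(f_{0j}+\E'F)^2+2KS$.
It follows that
\begin{align}
\E\Bigl(\sum_{i\ge0}C_{ij}Y_{ij}f_{ij}\Bigr)^2
&\ge c\{\Var'F+(f_{0j}+\E'F)^2\}\notag\\
&\ge\frac cD(S+f_{0j}^2)
\ge\frac cD\sum_{i\ge0}C_{ij}\E(Y_{ij}f_{ij}^2).
\label{eq:aggregate}
\end{align}
The classes with recipient $j$ have total weight at most $K+1$.
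By Cauchy--Schwarz, they contribute at least $(\sum_iC_{ij}Y_{ij}f_{ij})^2/(K+1)$ to $\bm v^\top\bm\Gamma(t;\bm\theta_0)\bm v$.
If WIW is observed, they contribute exactly $\sum_iC_{ij}Y_{ij}f_{ij}^2$.
Using \eqref{eq:aggregate} in the first case, we obtain for every partition
\[
\E\,\bm v^\top\bm\Gamma(t;\bm\theta_0)\bm v\ge c\frac mn\sum_{\cE}C_{ij}\E(Y_{ij}f_{ij}^2).
\]

\noindent\textit{(ii) Reduction to the design.}
The functions $\partial_rh$ and $\partial_\gamma h$ are analytic in $\tau>0$, and $|\partial_\gamma h/\partial_rh|\to\infty$ as $\tau\to0$.
They are therefore linearly independent on every interval.
Let $\tau_1=\min(1/K,T/8)$.
By compactness of the parameter range, the integral of $f_{ij}(\tau)^2$ over either $(0,\tau_1]$ or $[T/2,T]$ is at least $c\|\bm v_{ij}\|_2^2$.
For the exponential family this is immediate.

Let $t\in[T/2,T]$ and $i\ge1$.
In the deleted epidemic, $t_i$ has density at least $c$ on $[T/8,T]$.
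Restricting to $\varepsilon_i\le T/4$ and $\iota_i\ge1/K$ gives $\E(Y_{ij}f_{ij}^2)\ge c\int_0^{\tau_1}f_{ij}(\tau)^2\dif\tau$.
Thus, for $t\in[T/2,T]$,
\begin{equation}
\E\,\bm v^\top\bm\Gamma(t;\bm\theta_0)\bm v
\ge c\frac mn\Bigl\{\sum_{\cE_{\rm int}}C_{ij}\|\bm v_{ij}\|_2^2+\sum_jf_{0j}(t)^2\Bigr\}.
\label{eq:instant}
\end{equation}
Because $h_B\le C\,C_B$, we have $\widehat{\bm J}\succeq c\int_{T/2}^T\bm\Gamma(t;\bm\theta_0)\dif t$.
Integrating \eqref{eq:instant} completes the proof.
\end{proof}

\subsection*{Initial estimator}

\begin{lemma}
\label{lem:isolated}
Assume (C1)--(C3).
For large $n$ and every $(i,j)\in\cE$, the probability that $R_{ij}(o_i+\tau)=1$ for all $\tau\in(b,2b]$ is at least $c/D$.
\end{lemma}

\begin{proof}
The function $\Psi(t)=\E(t-\varepsilon_1)_+^{\gamma_e}$ is Lipschitz for $t\le T$, vanishes for $t\le0$, and has $\Psi(T/2)\ge c$.
By \eqref{eq:density}, $\Pr(o_k\le t)\le C\Psi(t)$ for $k\ge1$ in any deleted epidemic.
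Each individual has at most $KD$ neighbors.
Choose a small constant $c_0$ and $t_*\le T/2$ such that $\Psi(t_*)=c_0/D$ and $KD\cdot C\Psi(t_*)\le1/2$.
Since $b=o(1/D)$, we have $\Psi(t_*-2b)\ge c_0/(2D)$ for large $n$.
In particular, $t_*>2b$.

For $i\ge1$, consider the following events:
\begin{enumerate}[(a)]
\item With $i$ and $j$ deleted, no neighbor of $j$ becomes infectious by $t_*$.
\item $\tau_{0j}>T$.
\item $\tau_{0i}+\varepsilon_i\le t_*-2b$.
\item $\iota_i\ge2b$, and $\tau_{ik}>T$ for all $k$.
\end{enumerate}
They are independent, and their probabilities are at least $1/2$, $c$, $c\Psi(t_*-2b)$, and $c$.
On their intersection, $i$ infects nobody by $T$, so individuals other than $i$ and $j$ follow the deleted epidemic until $\min(t_j,T)$.
Hence $t_j>t_*$, and no other neighbor of $j$ is infectious by $t_*$.
Since $o_i\le t_*-2b$, the required event occurs.
For $i=0$, use (a) with only $j$ deleted, together with (b).
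\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:initial}}
\begin{proof}
\noindent\textit{(i) One pilot fit.}
Fix one type of pair, with true values $\bm\phi_0$, $\gamma$, and $\alpha_0$ in \eqref{eq:link}.
Sums in this step are over pairs of that type.
Let $e_j=0$ for the external type and $e_j=h_{0j}$ for the internal type.
When $R_{ij}(t)=1$, the intensity of $N_{\cdot j}$ is $C_{ij}h_{ij}(t-o_i)+e_j(t)$.
For each $j$ and $t$, at most one $R_{ij}(t)$ of the given type is nonzero.

Put $l=\log(1/b)$, so that $1\le l\le\log n$ for large $n$.
For $\bm\Delta=(\bm\Delta_z^\top,\Delta_\gamma)^\top$, define
\[
\|\bm\Delta\|_*^2=\frac1b\sum C_{ij}\int R_{ij}(\bm q_{ij}^\top\bm\Delta)^2\dif t,
\qquad
\mathcal D(\bm\Delta)=\sum C_{ij}(\bm z_{ij}^\top\bm\Delta_z)^2+n\|\bm\Delta\|_2^2 .
\]
For real $x$ and $y$,
\[
\frac1b\int_b^{2b}(x+y\log\tau)^2\dif\tau\ge c\{(x-yl)^2+y^2\}\ge c(x^2+y^2)/l^2 .
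\]
Applying (C4) to the intercept gives $\sum C_{ij}\ge cn$.
The coefficients of the quadratic form $\|\cdot\|_*^2$ are local sums of size $Cl^2$.
Lemma~\ref{lem:isolated}, (C4), and \eqref{eq:local} therefore show that w.h.p., for all $\bm\Delta$,
\begin{equation}
\|\bm\Delta\|_*^2\ge\frac c{Dl^2}\mathcal D(\bm\Delta)-Cl^2\rho_n\|\bm\Delta\|_1^2 .
\label{eq:pilotre}
\end{equation}
By Bernstein's inequality, the noise vector $\sum\int R_{ij}\bm q_{ij}(\mathrm dN_{\cdot j}-h_{\cdot j}\dif t)$ has maximum norm at most $Cl\sqrt{nL}=o(\nu_1)$ w.h.p.
Neither of these events involves $\alpha$ or $\widehat e_j$.
On their intersection, the argument below holds for every $\alpha\in[0,1]$ and every offset.

Let $\bm\phi_0+\bm\Delta$ minimize \eqref{eq:pilot}, and put $\omega^2=\sum_j\sup_{t\le T}|\widehat e_j-e_j|^2$.
By (C2), $\bm\phi_0$ is feasible, so $\|\bm\Delta\|_1\le C$.
When $R_{ij}=1$, the numbers $y_0=\bm q_{ij}^\top\bm\phi_0$ and $y=y_0+\bm q_{ij}^\top\bm\Delta$ satisfy $cb^\gamma\le e^{y_0}\le Cb^\gamma$ and $|y-y_0|\le Cl$.
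The function $g_\alpha$ is increasing, with derivative at least $cb^\gamma$ on $[y_0-1,y_0+1]$.
With $\kappa_1=b^\gamma/l$, we therefore have
\[
\{g_\alpha(y)-g_\alpha(y_0)\}(y-y_0)\ge c\kappa_1(y-y_0)^2 .
\]
Since $|\partial_\alpha g_\alpha|=g_\alpha^2$, we also have $|g_\alpha(y_0)-g_{\alpha_0}(y_0)|\le Cb^{2\gamma}|\alpha-\alpha_0|$.

By optimality, the derivative of the smooth part of \eqref{eq:pilot} at the minimizer, in the direction $\bm\Delta$, is at most
\[
\nu_1(\|\bm\phi_0\|_1-\|\bm\phi_0+\bm\Delta\|_1)\le\nu_1(2\sqrt{s+2}\,\|\bm\Delta\|_2-\|\bm\Delta\|_1).
\]
Split this derivative into the terms due to $y-y_0$, $\alpha-\alpha_0$, the offset error, and the noise.
Cauchy--Schwarz, with $C_{ij}\ge1/D$ and $Db\le1$ for the offset term, bounds the derivative below by
\[
c\kappa_1\|\bm\Delta\|_*^2-C(\sqrt n\,b^{2\gamma}|\alpha-\alpha_0|+\omega)\|\bm\Delta\|_*-o(\nu_1)\|\bm\Delta\|_1 .
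\]
Absorb the middle term by Young's inequality and apply \eqref{eq:pilotre}.
The last term of \eqref{eq:pilotre} contributes $o(\nu_1)\|\bm\Delta\|_1$, because $\kappa_1l^2\rho_n\le\sqrt{n\log(np)}$ and $\|\bm\Delta\|_1\le C$.
With $\kappa_2=\kappa_1/(Dl^2)\le1$, we get
\[
c\kappa_2\mathcal D(\bm\Delta)+\tfrac12\nu_1\|\bm\Delta\|_1
\le2\nu_1\sqrt{s+2}\,\|\bm\Delta\|_2+\frac C{\kappa_1}\bigl(nb^{4\gamma}|\alpha-\alpha_0|^2+\omega^2\bigr).
\]
Absorb the first term on the right in the same way and divide by $\kappa_2$.
Note that $1/\kappa_2\lesssim1$ and
\[
b^{4\gamma}/(\kappa_1\kappa_2)=Dl^4b^{2\gamma}\le b\log^4(1/b)\to0 .
\]
Hence, for large $n$ and some deterministic $r_n\lesssim1$,
\begin{equation}
\mathcal D(\bm\Delta)+\nu_1\|\bm\Delta\|_1\le\tfrac14n|\alpha-\alpha_0|^2+r_n(sL+\omega^2).
\label{eq:contraction}
\end{equation}

\noindent\textit{(ii) The pilot rate.}
Outside the log-logistic family, $\alpha=\alpha_0$.
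In that family, the updated value $\alpha'$ satisfies $n|\alpha'-\alpha_0|^2\le n\Delta_\gamma^2\le\mathcal D(\bm\Delta)$, so \eqref{eq:contraction} can be iterated.
In all cases the last fit has
\[
\mathcal D(\bm\Delta)+\nu_1\|\bm\Delta\|_1\lesssim sL+\omega^2 .
\]
For the external fit, $\omega=0$.
The external log rate is a Lipschitz function of $(\bm z_{0j}^\top\bm\phi_z,\gamma)$, and $\nabla h$ is bounded.
The offset in the internal fit therefore has $\omega^2\le C\mathcal D(\bm\Delta_{\rm ext})\lesssim sL$, where $\bm\Delta_{\rm ext}$ is the error of the last external fit.
The map from $\bm\phi$ to the original parameters is Lipschitz in $\ell_1$ on the constraint set.
Thus w.h.p.
\begin{equation}
\|\check{\bm\theta}-\bm\theta_0\|_1\lesssim s\sqrt{L/n},
\label{eq:pilotrate}
\end{equation}
which proves the first assertion by (C5).

\noindent\textit{(iii) The debiasing weights.}
Now let $\bm\Delta=\check{\bm\theta}-\bm\theta_0$ and $\bm\Gamma(t)=\bm\Gamma(t;\check{\bm\theta})$.
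The entries of $\dot h_B$ and $\ddot h_B$ are at most $C\,C_B$, and $\sum_BC_B\le Cn$.
Hence
\[
\bm a^\top\bm\Gamma(t)\bm a\ge\tfrac12\bm a^\top\bm\Gamma(t;\bm\theta_0)\bm a-Cn\|\bm\Delta\|_1^2\|\bm a\|_1^2 ,
\]
and $n\|\bm\Delta\|_1^2\le\sqrt n$ w.h.p.
The entries of $\bm\Gamma(t;\bm\theta_0)$ are local sums of size $C$.
By \eqref{eq:local}, \eqref{eq:instant}, and (C4), w.h.p., at all grid points $u$ and for all $\bm a$ and $k\le p$,
\[
\bm a^\top\bm\Gamma(u)\bm a\ge cm(\bm e_k^\top\bm a)^2-C\rho_n\|\bm a\|_1^2 .
\]
Wherever \eqref{eq:dual} is nonpositive, $\nu_2\|\bm a\|_1\le\bm e_k^\top\bm a$ and $\bm a^\top\bm\Gamma(u)\bm a\le2\bm e_k^\top\bm a$.
Since $\rho_n=o(\nu_2^2m)$, these inequalities imply $\bm e_k^\top\bm a\le C/m$.
The sublevel set is thus compact, and a minimizer exists.
It satisfies
\begin{equation}
\bm a^\top\bm\Gamma(u)\bm a\le\frac Cm,
\qquad
\|\bm a\|_1\le\frac C{\nu_2m},
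\qquad
\|\bm\Gamma(u)\bm a-\bm e_k\|_\infty\le\nu_2,
\label{eq:weights}
\end{equation}
where the last bound is the optimality condition.
For the analysis, replace $\bm a_k$ by zero on any interval where \eqref{eq:weights} fails.
This preserves predictability and w.h.p.\ changes nothing.

Each $\dot h_B/C_B$ is a weighted average of functions that are bounded and have bounded variation in the maximum norm.
So $\bm\Gamma(t)$ has total variation at most $Cn$ in that norm.
If $u(t)$ is the left endpoint of the interval containing $t$, it follows that
\begin{equation}
\int_{T/2}^T\|\bm\Gamma(t)-\bm\Gamma(u(t))\|_{\max}\dif t\le C .
\label{eq:grid}
\end{equation}
Since $\nu_2^2m\ge L\ge1$ for large $n$, \eqref{eq:weights} and \eqref{eq:grid} give
\begin{equation}
\sum_BC_B\int_{T/2}^TW_{kB}^2\dif t=\int_{T/2}^T\bm a_k^\top\bm\Gamma\bm a_k\dif t\le\frac Cm,
\qquad
|W_{kB}|\le\frac C{\sqrt{mL}} .
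\label{eq:W}
\end{equation}

\noindent\textit{(iv) The debiased estimator.}
Expanding $h_B(t;\bm\theta_0)$ about $\check{\bm\theta}$ gives
\begin{align*}
\widetilde\beta_k-\beta_{0,k}
={}&\frac2T\sum_B\int W_{kB}\{\dif N_B-h_B(t;\bm\theta_0)\dif t\}
+\frac2T\int(\bm e_k-\bm\Gamma\bm a_k)^\top\bm\Delta\dif t\\
&+O\Bigl(\|\bm\Delta\|_1^2\sum_BC_B\int|W_{kB}|\dif t\Bigr),
\end{align*}
with all integrals over $(T/2,T]$.
By \eqref{eq:W} and Bernstein's inequality with $x=2L$, the first term is at most $C\sqrt{L/m}$ in absolute value for all $k$ w.h.p.
By \eqref{eq:weights} and \eqref{eq:grid}, the second is at most $C\nu_2\|\bm\Delta\|_1$.
By \eqref{eq:W} and Cauchy--Schwarz, the third is at most $C\sqrt{n/m}\,\|\bm\Delta\|_1^2$.
Using \eqref{eq:pilotrate}, the last two terms together are
\[
\lesssim\bigl\{s(L/n)^{1/4}+s^2\sqrt{L/n}\bigr\}\sqrt{L/m},
\]
so they are $o(\sqrt{L/m})$ by (C5).
\end{proof}

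\subsection*{Oracle property}

By Theorem~\ref{thm:info} and (C4), for large $n$,
\begin{equation}
\bm v^\top\bm J\bm v\ge cm\|\bm v\|_2^2-C\rho_n\|\bm v\|_1^2,
\qquad
J_{kk}\le Cn,
\qquad
\bm J_{\cA}\succeq cm\bm I .
\label{eq:re}
\end{equation}
Indeed, the internal part of (C4) controls $\bm\beta$ and $\log\lambda_0$, the external part controls $\log\mu_0$, and each shape has total weight at least $cn$ in $\bm G$.
The third bound follows from the first because $s\rho_n=o(m)$.

\begin{lemma}
\label{lem:lik}
Assume (C1)--(C5).
\begin{enumerate}[(a)]
\item W.h.p., $\|\widehat{\bm J}-\bm J\|_{\max}+\|\bm H(\bm\theta_0)-\bm J\|_{\max}\lesssim\sqrt{nL}$.
\item W.h.p., $|\partial^3\ell(\bm\theta)[\bm w,\bm v,\bm v]|\lesssim\|\bm w\|_1\,\bm v^\top\bm J\bm v$ for all $\bm v$, $\bm w$, and $\|\bm\theta-\bm\theta_0\|_1\le2n^{-1/4}$.
\item For any deterministic family of at most $d$ vectors with $\bm v^\top\bm J\bm v\le1$ and $\|\bm v\|_1\le C\sqrt{s/m}$, we have $\max|\bm v^\top\bm U|\le C\sqrt L$ w.h.p.
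For a sequence of such vectors with $\bm v^\top\bm J\bm v=1$, we have $\bm v^\top\bm U\to_dN(0,1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
With $\mathrm dM_B=\mathrm dN_B-h_B(t;\bm\theta_0)\dif t$,
\[
\bm U=\sum_B\int\partial\log h_B\dif M_B,
\qquad
\bm H(\bm\theta_0)=\widehat{\bm J}-\sum_B\int\partial^2\log h_B\dif M_B .
\]
Let $\chi(t)$ be the predictable indicator that $t-o_i\notin(0,n^{-3}]$ for all $i\ge0$.
The set $\{\chi=0\}$ has length at most $2n^{-2}$, and the total intensity is at most $Cn$.
Hence w.h.p.\ no infection occurs in that set.
On this event, inserting $\chi$ in the two stochastic integrals changes each entry by $O(1/n)$, by \eqref{eq:hazard} and \eqref{eq:cs}.

Put $|\bm v|_j=\max_{i:(i,j)\in\cE}\|\bm v_{ij}\|_2\le C\|\bm v\|_1$.
If $\chi(t)=1$, $B$ has recipient $j$, and $h_B>0$, then \eqref{eq:hazard} and the chain rule give
\[
|\partial^k\log h_B[\bm v_1,\ldots,\bm v_k]|\le C(\log n)^k|\bm v_1|_j\cdots|\bm v_k|_j,\qquad k\le3 .
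\]

For (a), the entries of $\widehat{\bm J}$ are local sums of size $C$ by \eqref{eq:cs}, so \eqref{eq:local} applies.
Each entry of the truncated Hessian martingale has jumps at most $C\log^2n$ and predictable variation at most $Cn\log^4n$.
Bernstein's inequality with $x=3L$ and a union bound finish the proof of (a).

For (b), each individual is infected at most once.
The third derivative is thus at most $C\log^3n\,\|\bm w\|_1\sum_j|\bm v|_j^2$.
By (C1) and Theorem~\ref{thm:info}, $\sum_j|\bm v|_j^2\le D\bm v^\top\bm G\bm v\lesssim\bm v^\top\bm J\bm v$.

For (c), the truncated martingale for $\bm v^\top\bm U$ has jumps at most $C\sqrt{s/m}\log n=o(L^{-1/2})$.
By (a), its predictable variation is $\bm v^\top\bm J\bm v+o(1)$ w.h.p., uniformly over the family.
Bernstein's inequality gives the first claim.
The second follows from Rebolledo's theorem \citep[Theorem II.5.1]{abgk1993}: martingales whose jumps are bounded by constants tending to zero, and whose predictable variations at $T$ tend to one in probability, are asymptotically standard normal at $T$.
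\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:oracle}}
\begin{proof}
By (ii)--(iv), the penalty levels $\pi_k=\lambda w_k$ satisfy w.h.p.
\begin{equation}
\min_{k\notin\mathcal S_0}\pi_k\ge C_1\sqrt{nL},
\qquad
\|\bm\pi_{\mathcal S_0}\|_2=o(\sqrt m).
\label{eq:levels}
\end{equation}
We work on this event and those of \eqref{eq:pilotrate} and Lemma~\ref{lem:lik}.
Then $\bm\theta_0\in\mathcal N$, and a maximizer exists by compactness.
Let $\widehat{\bm\theta}=\bm\theta_0+\bm\Delta$ be any stationary point, so that $\|\bm\Delta\|_1\le2n^{-1/4}$.
Lemma~\ref{lem:lik}(a) and (b) give
\begin{equation}
\dot\ell(\widehat{\bm\theta})=\bm U-\bm J\bm\Delta+\bm r,
\qquad
\|\bm r\|_\infty\lesssim\sqrt{nL}\,\|\bm\Delta\|_1+\bm\Delta^\top\bm J\bm\Delta .
\label{eq:taylor}
\end{equation}

\noindent\textit{(i) Localization.}
This step is a cone argument for stationary points, as in \citep{loh2015}.
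Lemma~\ref{lem:lik}(c), applied to the vectors $c\bm e_k/\sqrt n$, gives $\|\bm U\|_\infty\le C\sqrt{nL}$.
Since $\|\bm\Delta\|_1\le2n^{-1/4}$,
\[
|\bm r^\top\bm\Delta|+\rho_n\|\bm\Delta\|_1^2=o(1)\bigl(\sqrt{nL}\,\|\bm\Delta\|_1+\bm\Delta^\top\bm J\bm\Delta\bigr).
\]
Taking $\bm\theta=\bm\theta_0$ in \eqref{eq:stationary} and using \eqref{eq:re}--\eqref{eq:taylor}, we obtain
\[
\tfrac14\bm\Delta^\top\bm J\bm\Delta+cm\|\bm\Delta\|_2^2+C_1\sqrt{nL}\,\|\bm\Delta_{\cA^c}\|_1\le C\sqrt{nL}\,\|\bm\Delta\|_1 .
\]
If $C_1\ge2C$, then $\|\bm\Delta\|_1\le2\|\bm\Delta_{\cA}\|_1\le C\sqrt s\,\|\bm\Delta\|_2$.
Substituting back gives
\begin{equation}
\|\bm\Delta\|_1\lesssim s\sqrt{L/n},
\qquad
\bm\Delta^\top\bm J\bm\Delta\lesssim sL,
\qquad
\|\bm r\|_\infty\lesssim sL .
\label{eq:rates}
\end{equation}
By (C5), $\sqrt s\,\|\bm r\|_\infty=o(\sqrt m)$, and $\widehat{\bm\theta}$ is interior to $\mathcal N$.
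Stationarity at an interior point implies that $\|\dot\ell_{\cA}(\widehat{\bm\theta})\|_2\le\|\bm\pi_{\mathcal S_0}\|_2=o(\sqrt m)$.
It also implies that $\dot\ell_k(\widehat{\bm\theta})=\pi_k\operatorname{sign}(\Delta_k)$ whenever $k\notin\cA$ and $\Delta_k\ne0$.

\noindent\textit{(ii) Sparsity.}
For $k\notin\cA$, let $\bm v_k=\bm e_k-\bm J_{\cA}^{-1}\bm J_{\cA,k}$, where the second vector is padded with zeros outside $\cA$.
Then $(\bm J\bm v_k)_{\cA}=\bm0$ and
\[
\bm v_k^\top\bm J\bm v_k+(\bm v_k-\bm e_k)^\top\bm J(\bm v_k-\bm e_k)=J_{kk}\le Cn .
\]
Hence $\|\bm v_k-\bm e_k\|_2\le C\sqrt{n/m}$ and $\|\bm v_k\|_1\le C\sqrt{sn/m}$.
Lemma~\ref{lem:lik}(c), applied to $c\bm v_k/\sqrt n$, gives $\max_k|\bm v_k^\top\bm U|\le C\sqrt{nL}$.
By step (i), both $\bm v_k^\top\bm r$ and $(\bm v_k-\bm e_k)^\top\dot\ell(\widehat{\bm\theta})$ are $o(\sqrt n)$ uniformly in $k$.

Put $\bm v=\sum_{k\notin\cA}\Delta_k\bm v_k$.
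Since $\bm\Delta-\bm v$ is supported on $\cA$, we have $\bm v^\top\bm J\bm\Delta=\bm v^\top\bm J\bm v\ge0$.
Therefore
\[
\{C_1\sqrt{nL}-o(\sqrt n)\}\|\bm\Delta_{\cA^c}\|_1
\le\bm v^\top\dot\ell(\widehat{\bm\theta})
\le\bm v^\top(\bm U+\bm r)
\le C\sqrt{nL}\,\|\bm\Delta_{\cA^c}\|_1 .
\]
For $C_1$ large enough, this forces $\bm\Delta_{\cA^c}=\bm0$.

\noindent\textit{(iii) Asymptotic normality and signs.}
Restricting \eqref{eq:taylor} to $\cA$ now gives
\[
\bm J_{\cA}\bm\Delta_{\cA}-\bm U_{\cA}=\bm r_{\cA}-\dot\ell_{\cA}(\widehat{\bm\theta}).
\]
The right side has Euclidean norm $o(\sqrt m)$, so \eqref{eq:re} proves \eqref{eq:expansion}.
Normality follows from Lemma~\ref{lem:lik}(c) applied to $\bm J_{\cA}^{-1/2}\bm u$.
Applying the same lemma to $c\sqrt m\,\bm J_{\cA}^{-1}\bm e_k$ for $k\in\cA$ gives $\|\bm\Delta\|_\infty\le C\sqrt{L/m}\le\delta$.
Since $\beta_{\min}\ge4\delta$, every active coefficient has the correct sign, and $|\widehat\beta_k|\ge3\delta$ on $\mathcal S_0$.

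\noindent\textit{(iv) Uniqueness and the sandwich estimator.}
For $\bm v$ supported on $\cA$, we have $\|\bm v\|_1^2\le C(s/m)\bm v^\top\bm J\bm v$.
Lemma~\ref{lem:lik}(a) and (b) then show that, uniformly over $\bm\theta\in\mathcal N$,
\[
\|\bm J_{\cA}^{-1/2}\bm H_{\cA}(\bm\theta)\bm J_{\cA}^{-1/2}-\bm I\|_{\rm op}\lesssim s\sqrt{L/n}+n^{-1/4},
\]
and the left side tends to zero by (C5).
Thus $\ell$ is strictly concave on the points of $\mathcal N$ supported on $\cA$.
All stationary points lie in this set by step (ii), so there is only one.
Finally, the entries of $\bm\Lambda$ are at most $\pi_k/(3\delta)=o(m)$.
Together with the last display and \eqref{eq:re}, this proves the claim about $\widehat{\bm V}$ in Section~\ref{sec:tune}.
\end{proof}

\subsection*{Lower bound}

\subsubsection*{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Let $\bar h$ be the average of the two internal hazards with rates $\lambda_0e^{\pm\beta_*}$.
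Under $\Pr_k$, the internal hazards are $h_{ij}=\bar h+\beta_*X_{ik}\tilde h$, where $|\tilde h|\le C\bar h\le C$.
Let $\Pr_0$ be the law in which every internal $h_{ij}$ equals $\bar h$.
Under $\Pr_0$, the epidemic is independent of the covariates.
Let $\mathrm{KL}_k$ be the Kullback--Leibler divergence of $\Pr_k$ from $\Pr_0$, and let $\bar h_B$ be the class intensity under $\Pr_0$.
The counting-process likelihood ratio and the inequality $\log x\le x-1$ give
\[
\mathrm{KL}_k=\E_k\sum_B\int_0^T\Bigl(h_B\log\frac{h_B}{\bar h_B}-h_B+\bar h_B\Bigr)\dif t
\le\E_k\sum_B\int_0^T\frac{(h_B-\bar h_B)^2}{\bar h_B}\dif t .
\]
If WIW is observed, this is at most $C\beta_*^2n=C\beta_*^2m$.

Suppose that WIW is wholly unobserved.
Then $\bar h_B\ge\mu_0$ while the recipient is susceptible.
With $\varphi_i(t)=\mathcal I_i(t)\tilde h(t-o_i)$, we get
\[
\mathrm{KL}_k\le C\beta_*^2\E_kV<\infty,
\qquad
V=\int_0^T\sum_j\Bigl\{\sum_{i\ge1}C_{ij}\varphi_i(t)X_{ik}\Bigr\}^2\dif t .
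\]
Write $V=\bm X^\top\bm M\bm X$, where $\bm X=(X_{1k},\ldots,X_{nk})^\top$.
The matrix $\bm M$ is positive semidefinite and depends only on the epidemic.
By (C1), $\|\bm M\|_{\rm op}\le C$ and $\operatorname{tr}\bm M\le C\sum_{i,j\ge1}C_{ij}^2\le Cn/D=Cm$.
Choose a constant $a>0$ such that $a\|\bm M\|_{\rm op}\le1/4$ always.
Let $\bm Z$ be an independent standard normal vector.
For fixed $\bm M$, the bound $\cosh x\le e^{x^2/2}$ gives
\[
\E e^{a\bm X^\top\bm M\bm X}
=\E e^{\sqrt{2a}\,\bm Z^\top\bm M^{1/2}\bm X}
\le\E e^{a\bm Z^\top\bm M\bm Z}
=\det(\bm I-2a\bm M)^{-1/2}
\le e^{2a\operatorname{tr}\bm M}.
\]
Thus $\log\E_0e^{aV}\le Cm$.
The Donsker--Varadhan inequality $a\E_kV\le\mathrm{KL}_k+\log\E_0e^{aV}$ now yields
\[
\mathrm{KL}_k\le C\beta_*^2(\mathrm{KL}_k+m).
\]
For small $c_1$, it follows that $\mathrm{KL}_k\le C\beta_*^2m$ in this case too.

Decreasing $c_1$ if necessary, we have $\mathrm{KL}_k\le\frac14\log p$ for all $k$.
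The mutual information between a uniform index $k$ and the observations is at most $\max_k\mathrm{KL}_k$.
By Fano's inequality, the average error probability is at least $1-(\frac14\log p+\log2)/\log p\ge\frac14$.

For the last assertion, $J_{kk}\le Cn$ by Theorem~\ref{thm:info}, which covers observed WIW.
Otherwise, note that the epidemic is independent of the covariates when $\bm\beta_0=\bm0$.
Averaging over the signs removes the cross terms in $\dot h_{B,k}^2$, and $h_B\ge\mu_0$ while the recipient is susceptible.
The mean of $J_{kk}$ is therefore at most $C\sum_{i,j\ge1}C_{ij}^2\le Cm$.
\end{proof}

\end{document}
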